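# The Duality Gap Penalty Can Converge Logarithmically on Random Linear Stackelberg Problems with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note determines how fast the duality gap penalty converges on a family of random linear Stackelberg problems with coupling constraints. The follower has $M$ variables and a Gaussian matrix with $m$ rows, where $M\to\infty$ and $m/M^2\to\infty$. All other data may be perturbed by $m^{-4}$. With probability tending to one, the optimal value is $-1+o(1)$, and every penalty $K\ge1$ overestimates it by $(1+o(1))L/(L+\log K)+O(1/M)$, where $L=\log(m/M)$. The penalty is not exact before $K=2^{1-M}\binom{m}{M-1}/M$. For these dimensions, we show that this is the largest threshold possible under Gaussian perturbation, up to a factor polynomial in the size and scale of the problem, the inverse noise level, and the inverse failure probability.**

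## I. Introduction

A linear Stackelberg problem becomes a single optimization problem when the leader is charged $K$ times the follower's duality gap. Anandalingam and White [1] introduced this device and proved that some finite $K$ is exact. Their proof also bounds the remaining gap by a constant over $K$. It does not say how large $K$ must be, or how fast the leader's value converges.

Let the leader choose $x$ in a polytope $X\subset\mathbb R^N$, and let the follower choose $y\in\mathbb R^M$, with $M\ge2$. Ties are resolved in the leader's favor. The problem is as follows.

P1:
$$F^*=\max_{x\in X,\;y}\ F(x,y)=ax+by\quad\text{subject to}\quad Ax+By\le p, \tag{1}$$
where $y$ solves
$$\max_y\ dy\quad\text{subject to}\quad Cx+Dy\le q. \tag{2}$$

The $r$ inequalities in (1) are the *coupling constraints*. There are $m$ inequalities in (2), including any sign restrictions. We assume the following.

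A1: The set $Z_0=\{(x,y):x\in X,\ Cx+Dy\le q\}$ is nonempty and bounded.

A large $K$ is easily forced by making one of the follower's costs tiny, but a little noise destroys such an example. The method was tested in [1] on random problems, so the relevant question is what happens for random data. In those tests both players had the same constraints, a restriction that was regarded there as inessential.

In this note, we show that the restriction matters. For a family with Gaussian $D$, $r=2M$, and $m/M^2\to\infty$, the error of the penalty problem decays like $1/\log K$ (Theorem 4). Exactness requires $K>\Lambda/M$ (Theorem 5), where
$$\Lambda=2^{1-M}\binom m{M-1}.$$
A general upper bound for perturbed problems matches this up to a polynomial factor (Theorem 6). For comparison, a short argument gives expected error $O(1/K)$ when $r=0$ and $d$ is perturbed (Theorem 7).

Three lines of work are related to ours. First, there are worst-case results. Constants of polynomial encoding length are known for big-M reformulations [3] and, without coupling constraints, for nearly feasible points [2]. Calmness under changes of the right-hand sides is classified in [10]. Coupling constraints can be removed from a solvable problem [9], [13], but the resulting problem has special data to which results on random perturbations do not apply.

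Second, random data are known to help in single-level problems. Perturbed linear programs are well conditioned [6]. The closest work is that of Friedlander *et al.* [8] on exact regularization with a Gaussian cost, which covers the case $N=r=0$ here. We know of no published determination of the convergence rate or the exactness threshold for random problems with coupling constraints.

Third, our tools come from the study of sparse approximation. The example reduces to a capped $\ell_1$ problem, whose bilinear form appears in [12]. Counting bounds like Theorem 1 iii) appear in [7]. The use of blocks and second moments in Theorem 3 follows the analysis of sparse regression codes [15]; here the weights must be continuous and positive, and the errors range down to exponentially small values. The sign argument in Theorem 5 is Wendel's [16].

## II. The Penalty Function and a Random Problem

Let $Z$ be the part of $Z_0$ that satisfies the coupling constraints, and let $W=\{w\ge0:wD=d\}$. The duality gap is $\pi(x,y,w)=w(q-Cx)-dy$. The penalty problem of [1] is the following.

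P2:
$$P(K)=\max\{F(x,y)-K\pi(x,y,w):\ (x,y)\in Z,\ w\in W\}. \tag{3}$$

If P1 is feasible, then $P(K)$ is nonincreasing and equals $F^*$ for large $K$. We write $K^*$ for the least such $K\ge0$. Boundedness of $W$, assumed in [1], is not needed for this [4]: after $w$ is optimized out, the objective is convex on $Z$, so only finitely many vertices matter.

In our example the leader wants the follower to stay near $y=0$, and pays for tightening the follower's constraints.

E1:
$$\max\ -\frac1M\sum_{i=1}^m x_i\quad\text{subject to}\quad 0\le x_i\le2,\qquad -m^{-3}\le y_j\le m^{-3},$$
where $y$ solves
$$\max_y\ y_1\quad\text{subject to}\quad x+Dy\le\mathbf 1 .$$

The bounds on $x$ define $X$, and the bounds on $y$ are the coupling constraints. Theorems 1–5 concern E1 under two assumptions.

A2: The entries of $D$ are independent standard normal variables. Every entry of $a,b,d,A,B,C,p,q$ and of the inequalities defining $X$, zero entries included, may be changed by at most $m^{-4}$, independently of $D$.

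A3: $M\to\infty$ and $m/M^2\to\infty$.

A translation makes all variables in $Z_0$ positive, as in the format of [1], without changing $P(K)-F^*$.

## III. Theoretical Results

We write "w.h.p." for "with probability tending to one." Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The rows of $D$ are $D_i$, and $D_S$ is the family of rows indexed by $S$. Put
$$L=\log(m/M),\qquad n=M-1.$$
In Theorems 1–5 we condition on all data except $D$. Note that $\|d\|=1+o(1)$, and that $L\ge\frac12\log m$ for large $M$.

We begin with three properties of the follower's matrix.

*Theorem 1:* Under A2 and A3, the following hold w.h.p.

i) The convex hull of the rows of $D$ contains the unit ball.

ii) $\|\sum_{i\in S}D_i\|\le3M\sqrt{\log m}$ whenever $|S|\le M$.

iii) Whenever $|S|=k<M$,
$$\operatorname{dist}(d,\operatorname{span}D_S)\ge\|d\|\exp\Big(-\frac{kL+2M}{M-k}\Big).$$

*Proof:* i) Each half-space $\{z:zu\ge1\}$ with $\|u\|=1$ has Gaussian measure above $0.15$. Half-spaces have VC dimension $M+1=o(m)$. By the uniform law of large numbers [14], w.h.p. each of these half-spaces contains a row. The support function of the hull is then at least one in every unit direction.

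ii) The sum is $\sqrt{|S|}$ times a standard normal vector. Such a vector has norm above $\sqrt M+2\sqrt{M\log m}$ with probability at most $m^{-2M}$. There are at most $(m+1)^M$ sets.

iii) The case $k=0$ is trivial. Otherwise put $j=M-k$. By [5, Lemma 2.2], the projection of a unit vector on a uniformly random $j$-dimensional subspace has length at most $\varepsilon$ with probability at most $(eM\varepsilon^2/j)^{j/2}\le e^{M/2}\varepsilon^j$. Also $\binom mk\le e^{kL+M}$. The total failure probability is therefore at most $Me^{-M/2}$. ⊗

Property i) ensures that $W$ is nonempty and that the follower's feasible sets are bounded. We next remove $x$ and $y$ from P2. The error in this step must not grow with $K$.

*Definition:* The *capped cost* is
$$\Psi(K)=\min_{w\in W}\sum_{i=1}^m\min\{1,MKw_i\}.$$

The minimum is attained, since it is the least value of finitely many linear programs. By Carathéodory's theorem, some $w\in W$ has at most $M$ positive entries. Hence $\Psi(K)\le M$.

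*Theorem 2:* Suppose that A2, A3, and the conclusions of Theorem 1 hold. Then, for large $M$, E1 is feasible, $MF^*=-M+O(1/m)$, and, uniformly in $K\ge0$,
$$M\,[P(K)-F^*]=M-\Psi(K)+O(1/m). \tag{4}$$
Moreover, for every set $S$,
$$\Psi(K)\le|S|+MK\operatorname{dist}(d,\operatorname{cone}D_S). \tag{5}$$

*Proof:* Let $(x,y)\in Z$. The inequalities defining $X$ give $\|x\|_\infty\le2+m^{-4}(m\|x\|_\infty+1)$. Thus $\|x\|_\infty\le3$, and then $x_i\ge-O(m^{-3})$. In the same way, the coupling constraints give $\|y\|_\infty=O(m^{-3})$. By ii) and A3, $|D_iy|=O(m^{-2})$.

The slack vector $s=q-Cx-Dy$ therefore satisfies
$$s_i=1-x_i+O(m^{-2}),\qquad 0\le s_i\le1+O(m^{-2}).$$
For $w\in W$ we have $\pi=ws$ exactly. Hence
$$-M(F-K\pi)=\sum_i\big[(1-s_i)+MKw_is_i\big]+O(1/m), \tag{6}$$
where the error term does not depend on $K$ or $w$. Each bracket is at least $\min\{1,MKw_i\}-O(m^{-2})$. It follows that $-MP(K)\ge\Psi(K)-O(1/m)$.

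Conversely, let $|S|\le M$. Prescribe $s_i=0$ on $S$ and $s_i=1-m^{-2}$ elsewhere, and put $x^S=C^{-1}(q-s)$. Then $x^S_i=1-s_i+O(m^{-3})$, so $x^S\in X$ and $\|x^S\|_1\le M+1$. Since $(M+2)m^{-4}\le m^{-3}$, the point $(x^S,0)$ lies in $Z$.

Take $w$ attaining $\Psi(K)$, and let $S=\{i:MKw_i\ge1\}$. Then $|S|\le\Psi(K)\le M$, and (6) at $(x^S,0)$ gives $-MP(K)\le\Psi(K)+O(1/m)$.

Next take $w\in W$ whose support $S$ has at most $M$ elements. The point $(x^S,0)$ has zero gap, so E1 is feasible and $MF^*\ge-M-O(1/m)$. By iii), every $w\in W$ has at least $M$ positive entries. A point with zero gap thus has at least $M$ zero slacks, and (6) gives $MF^*\le-M+O(1/m)$. This proves (4).

For (5), write $d$ as its nearest point in $\operatorname{cone}D_S$ plus a remainder. By i), the remainder is a nonnegative combination of rows whose weights sum to its norm. Adding the two representations gives the required $w$. ⊗

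We now show that the exponent in Theorem 1 iii) is nearly attained, even with nonnegative weights. We use one Gaussian inequality. Let $\xi,\xi'$ be jointly normal standard variables with correlation $\cos\alpha$, and let $\mu=\Pr(|\xi|\le\varepsilon)$. Then
$$\Pr(|\xi|\le\varepsilon,\ |\xi'|\le\varepsilon)\le\frac{\mu^2}{\max\{\mu,\sin\alpha\}}. \tag{7}$$
Indeed, given $\xi$, the variable $\xi'$ is normal with standard deviation $\sin\alpha$. It falls in $[-\varepsilon,\varepsilon]$ with probability at most $\min\{1,\mu/\sin\alpha\}$. Note also that $\varepsilon\le2\mu$ when $\mu\le1/2$.

*Theorem 3:* Assume A2 and A3, and fix $\delta\in(0,1/4)$. W.h.p., for every integer $k$ with $\delta M\le k<M$, some set $S$ of size $k$ satisfies
$$\operatorname{dist}(d,\operatorname{cone}D_S)\le\exp\Big(-(1-2\delta)\frac{kL}{M-k}\Big). \tag{8}$$

*Proof:* Write $D_i=h_id/\|d\|+g_i$. The $g_i$ are standard normal vectors in $d^\perp\cong\mathbb R^n$, independent of the $h_i$. W.h.p. at least $m/10$ indices have $h_i\ge1$. Condition on such values of the $h_i$.

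Fix $k$ and put $j=M-k$. From the indices with $h_i\ge1$, form $k$ disjoint blocks of size $\ell=\lfloor m/(10M)\rfloor$. Define $\varepsilon$ by
$$\Pr(|\xi|\le\varepsilon)=\mu=\ell^{-(1-\delta)k/j}.$$
Since $k/j\ge\delta$, we have $\mu\to0$ uniformly in $k$.

Let $u\in\mathbb R^m$ be a random vector with one nonzero entry in each block and none elsewhere. The positions are uniform, the values are uniform on $[1,2]$, and all choices are independent. Define a function of the $g_i$ by
$$T=\Pr_u\Big(\big\|\textstyle\sum_iu_ig_i\big\|_\infty\le\varepsilon\|u\|\Big).$$
Then $\mathbb ET=\mu^n$. Let $u'$ be an independent copy of $u$, and let $\alpha$ be the angle between them. Apply (7) in each coordinate. Chebyshev's inequality gives
$$\Pr(T=0)\le\mathbb E[\Gamma-1],\qquad \Gamma=\max\{\mu,\sin\alpha\}^{-n}. \tag{9}$$

The vectors $u,u'$ share exactly $i$ positions with probability at most $\binom ki\ell^{-i}$. On this event put $t=k-i$. The shared positions carry at most a fraction $4i/(4i+t)$ of the squared norm of either vector. By the Cauchy–Schwarz inequality,
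$$0\le\cos\alpha\le\frac{4i}{4i+t}. \tag{10}$$
We split the expectation in (9) into two cases. Below, $c$ denotes constants that depend only on $\delta$.

*Case 1: $t\ge\delta k/2$.* By (10),
$$\log\Gamma\le\frac M2\cot^2\alpha\le\frac{8Mi^2}{t(8i+t)}\le\min\Big\{\frac{8Mi^2}{t^2},\frac{Mi}t\Big\}.$$
Since $t\ge\delta^2M/2$, we get $\Gamma-1\le\Gamma\log\Gamma\le c^i/M$. Also $\Gamma=1$ when $i=0$. This case contributes at most
$$\frac1M\sum_{i\ge1}(cM/\ell)^i=o(1/M),$$
because $M/\ell\to0$ by A3.

*Case 2: $t<\delta k/2$.* By (10), $\sin^2\alpha\ge1-\cos\alpha\ge t/(4k)$. Thus $\Gamma=\max\{\tau,\sin\alpha\}^{-n}$, where $\tau=\max\{\mu,\sqrt{t/(4k)}\}$.

Condition on $u$ and on the positions of $u'$. The $i$ shared entries of $u'$ are uniform on a unit cube. If $\sin\alpha\le z$, they lie within distance $2z\sqrt k$ of a fixed line.

The cube projects onto an interval of length at most $\sqrt k$ on that line. A ball of radius $\sqrt k$ in $\mathbb R^{i-1}$ has volume at most $e^k\int e^{-\|v\|^2}dv\le e^k2^{i-1}$. Hence
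$$\Pr(\sin\alpha\le z)\le\sqrt k\,e^k(4z)^{i-1}\le c^kz^{i-1}.$$
Since $n-i+1=j+t\ge1$, the conditional expectation of $\Gamma$ is
$$\int_\tau^\infty nz^{-n-1}\Pr(\sin\alpha\le z)\,dz\le Mc^k\tau^{-(j+t)}.$$
Furthermore,
$$\tau^{-(j+t)}\le\mu^{-j}(4k/t)^{t/2}\le\ell^{(1-\delta)k}e^{2k},$$
where $(4k/t)^{t/2}$ is read as one if $t=0$. Case 2 has probability at most $2^k\ell^{-(1-\delta/2)k}$. It therefore contributes at most $M(c\,\ell^{-\delta/2})^k=o(1/M)$.

Both estimates are uniform in $k$. So w.h.p. $T>0$ for every $k$, and a vector $u$ with the property in the definition of $T$ exists. Put $w=\|d\|u/\sum_iu_ih_i$. This vector is nonnegative and has $k$ positive entries. Since $\sum_iu_ih_i\ge k$ and $\|u\|\le2\sqrt k$,
$$\|wD-d\|\le2\|d\|\,\varepsilon\sqrt{M/k}\le5\mu/\sqrt\delta .$$
Finally, $\log\ell=L-O(1)$, $k/j\ge\delta$, and $L\to\infty$. This gives (8). ⊗

Theorems 1–3 yield the rate of convergence.

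*Theorem 4:* Consider E1 under A2 and A3, and let
$$\Delta(K)=\frac{L}{L+\log K}.$$
For each fixed $\eta>0$, w.h.p. $F^*=-1+o(1)$ and, simultaneously for all $K\ge1$,
$$\big|P(K)-F^*-\Delta(K)\big|\le\eta\,\Delta(K)+\frac2M. \tag{11}$$

*Proof:* By (4), it suffices to estimate $M-\Psi(K)$.

For the upper bound, let $w$ attain $\Psi(K)$. Put $S=\{i:MKw_i\ge1\}$, $k=|S|$, and $j=M-k$. Then $M-\Psi(K)\le j$, and we may suppose that $j\ge1$.

The numbers $MKw_i$, $i\notin S$, lie in $[0,1]$ and sum to at most $M$. They thus form a convex combination of indicator vectors of sets of size at most $M$. Theorem 1 ii) gives
$$\operatorname{dist}(d,\operatorname{span}D_S)\le\Big\|\sum_{i\notin S}w_iD_i\Big\|\le\frac{3\sqrt{\log m}}K.$$
Comparing this with Theorem 1 iii), we obtain
$$j\big[L+\log K-\log(4\sqrt{\log m})\big]\le M(L+2).$$
Since $\log\log m=o(L)$, it follows that $j\le(1+o(1))M\Delta(K)$, uniformly in $K\ge1$.

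For the lower bound, fix $\delta\in(0,1/4)$ with $4\delta\le\eta$, and now let $j=\lfloor(1-3\delta)M\Delta(K)\rfloor$. Suppose that $j\ge1$. Theorem 3 applies to $k=M-j$, and
$$(1-2\delta)\frac{kL}j\ \ge\ \frac{\delta ML}j+\frac{(1-3\delta)ML}j-L\ \ge\ \frac{\delta ML}j+\log K.$$
By (5) and (8),
$$\Psi(K)\le M-j+Me^{-\delta ML/j}\le M-j+\frac j{\delta L}.$$
The final bound also holds when $j=0$. For large $M$ we conclude that $M-\Psi(K)\ge(1-4\delta)M\Delta(K)-1$. ⊗

The term $2/M$ in (11) hides the point at which the penalty becomes exact. Locating it requires a finer count for sets of size $M-1$.

*Theorem 5:* For E1 under A2 and A3, w.h.p.
$$P(\Lambda/M)\ge F^*+\frac1{3M}.$$
In particular, $K^*>\Lambda/M$.

*Proof:* By (4) and (5), it suffices to find $S$ of size $n$ with $\operatorname{dist}(d,\operatorname{cone}D_S)\le1/(2\Lambda)$. By rotational invariance, we may take the direction of $d$ to be that of an independent standard normal vector $g$. W.h.p. $\|g\|\ge\sqrt M/2$. It is thus enough that some such cone comes within $\varepsilon=\sqrt M/(5\Lambda)$ of $g$. Here $\varepsilon\to0$. Put $\mu=\Pr(|\xi|\le\varepsilon)$.

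For $|S|=n$, let $\nu_S$ be a unit normal to $\operatorname{span}D_S$. Call $S$ *good* if $|g\cdot\nu_S|\le\varepsilon$ and the projection of $g$ on the span is a positive combination of $D_S$.

Changing the signs of rows preserves their distribution and their span. Almost surely, exactly one of the $2^n$ sign patterns makes the combination positive. Hence $S$ is good with probability $2^{-n}\mu$. The number $T$ of good sets satisfies
$$\mathbb ET=\Lambda\mu\ge\sqrt M/10.$$

Let $|S\cap S'|=i<n$. At most one of the $2^{2n-i}$ sign patterns makes both combinations positive. By (7),
$$\Pr(S,S'\text{ good})\le2^i\kappa_i\,(2^{-n}\mu)^2,\qquad \kappa_i=\mathbb E\,\frac1{\max\{\mu,\sin\alpha\}},$$
where $\alpha$ is the angle between the two normals.

Given the shared rows, the normals span independent uniform lines in a space of dimension $M-i$. So $\alpha$ has density proportional to $\sin^{M-i-2}\alpha$. It follows that

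- $\kappa_0\le1+o(1)$;
- $\kappa_i\le2$ for $i\le n-2$;
- $\kappa_{n-1}=O(\log(1/\mu))=O(M\log m)$.

Two uniform sets of size $n$ share $i$ elements with probability at most $\binom ni(n/m)^i$. Therefore
$$\frac{\mathbb ET^2}{(\mathbb ET)^2}\le\frac1{\mathbb ET}+\kappa_0+2\sum_{i\ge1}\Big(\frac{2n^2}m\Big)^i+n\Big(\frac{2n}m\Big)^{n-1}\kappa_{n-1}\le1+o(1).$$
By Chebyshev's inequality, $T>0$ w.h.p. ⊗

We now return to the general problem P1 and show that no perturbed problem behaves much worse. Let $R=\max_{Z_0}F-\min_{Z_0}F$, and let $\beta$ be the largest $\ell_1$ norm of a row of $B$. Put
$$U=2\binom{\lfloor(m+n)/2\rfloor}{n}.$$
Comparing the factors in the two binomial coefficients gives
$$U\le2\Lambda\prod_{i=0}^{n-1}\Big(1+\frac{n-i}{m-i}\Big)\le2e^{M^2/m}\Lambda. \tag{12}$$
We will use the fact that a normal density with standard deviation $\sigma$ is at most $2/(5\sigma)$.

*Theorem 6:* Assume A1 and $r\ge1$. Let the entries of $d$ and $p$ be independent normal variables with arbitrary means and variance $\sigma^2$, and let the other data be fixed. For $\delta\in(0,1/2)$, with probability at least $1-2\delta$, either P1 is infeasible or
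$$K^*\le\frac{MU}{\sigma\delta}\Big(\|b\|_1+\frac{\beta R\sqrt r}{\sigma\delta}\Big). \tag{13}$$

*Proof:* We may assume that $R>0$. The proof has three parts.

i) Let $\Sigma$ be the union of the cones generated by at most $n$ rows of $D$. Fix a coordinate vector $e_j$. We claim that, almost surely, the line $d+\mathbb Re_j$ meets $\Sigma$ in at most $U$ points.

Almost surely the line misses $\operatorname{span}D_S$ for every $S$ such that $D_S$ and $e_j$ do not span $\mathbb R^M$. Each intersection point is then $wD$, where $w\ge0$ is supported on $n$ rows that form a basis together with $e_j$. Such a $w$ is a vertex of
$$Q=\{w\ge0:(wD)_l=d_l\ \text{for all } l\ne j\}.$$
This vertex is nondegenerate, so $Q$ has dimension $k=m-n$. Also $Q$ has at most $m$ facets.

Write $Q$, relative to an interior point of its affine hull, as $\{v:f_iv\le1\}$. Either it has a single vertex, or its vertices give distinct facets of the $k$-polytope $\operatorname{conv}\{f_i\}$. By McMullen's upper bound theorem [11], a $k$-polytope with at most $m$ vertices has at most
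$$\binom{m-\lceil k/2\rceil}{m-k}+\binom{m-\lfloor k/2\rfloor-1}{m-k}\le U$$
facets. The claim follows.

Put $\gamma=\sigma\delta/(MU)$. The line does not depend on $d_j$. So the segment from $d-\gamma e_j$ to $d+\gamma e_j$ meets $\Sigma$ with probability at most $U\gamma/\sigma$. With probability at least $1-\delta$, all $M$ segments miss $\Sigma$.

Suppose this happens. Let $(x,y)\in Z_0$, and let $y^*$ solve (2). The normal cone of the follower's feasible set at $y^*$ contains $d$. Its boundary lies in $\Sigma$ by Carathéodory's theorem, so it contains all the segments. Thus $(d\pm\gamma e_j)(y-y^*)\le0$ for every $j$, and for every $w\in W$,
$$\pi(x,y,w)\ge d(y^*-y)\ge\gamma\|y-y^*\|_\infty. \tag{14}$$

ii) Write $p=p'+\theta\mathbf 1$ with $p'\perp\mathbf 1$, and condition on $d$ and $p'$. Then $\theta$ is normal with variance $\sigma^2/r$. Let $v(\theta)$ be the value of P1, or $\min_{Z_0}F$ if P1 is infeasible. The function $v$ is nondecreasing and rises by at most $R$ in total.

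Put $H=R\sqrt r/(\sigma\delta)$, and call $\theta$ *bad* if $v(\theta+z)>v(\theta)+Hz$ for some $z>0$. We use the covering argument of the Hardy–Littlewood maximal inequality. Every bad point lies in an open interval over which the average slope of $v$ exceeds $H$. Any compact subset of the union of these intervals is covered by two finite families of disjoint such intervals. Each family has total length at most $R/H$.

The bad set therefore has measure at most $2R/H$. Its probability is at most $\delta$.

iii) Suppose that (14) holds, $\theta$ is not bad, and P1 is feasible. Let $(x,y)\in Z$ and $w\in W$. By (14), the point $(x,y^*)$ is feasible for P1 when $\theta$ is increased by $\beta\pi/\gamma$. Hence
$$F(x,y)\le F(x,y^*)+\|b\|_1\pi/\gamma\le F^*+(\|b\|_1+H\beta)\,\pi/\gamma.$$
This is (13). ⊗

Theorems 5 and 6 match. In E1, let the changes allowed by A2 be independent centered normal variables with $\sigma=m^{-5}$. W.h.p. they are all below $m^{-4}$, and Theorem 1 i) gives $\|y\|=O(1)$ on $Z_0$. Then $R=O(m)$, $\beta\le2$, and $\|b\|_1\le1$. Apply Theorem 6 with $\delta=1/M$, conditionally on the data other than $d$ and $p$. Using (12), we obtain w.h.p.
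$$\Lambda/M<K^*\le m^{13}\Lambda. \tag{15}$$

The matrix $D$ is itself a perturbation, with variance $\sigma^2$, of a Gaussian matrix with variance $1-\sigma^2$. By averaging, there are *fixed* problems, with entries $O(\sqrt{\log m})$, whose Gaussian perturbations satisfy (11) and (15) w.h.p. So under A3 the factor $U$ in (13) can be lowered by at most a polynomial in $m$.

Our last theorem shows that the coupling constraints are responsible for the slow convergence.

*Theorem 7:* Assume A1 and $r=0$. Let $d$ be normal with arbitrary mean and covariance $\sigma^2I$, and let the other data be fixed. Then, for $K>0$,
$$\mathbb E[P(K)-F^*]\le\frac{R\|b\|}{5\sigma K}.$$

*Proof:* Let $V(d')$ be the value of P1 when the follower's objective is $d'$. Its values lie in an interval of length $R$. For a feasible $x$, let $h_x(t)$ be the follower's optimal value under the objective $d+tb$.

The function $h_x$ is piecewise linear. Where it is differentiable, $h_x'(t)=by$ for an optimal response $y$, so $ax+h_x'(t)\le V(d+tb)$. Consequently,
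$$P(K)=\max_x\{ax+K[h_x(1/K)-h_x(0)]\}\le K\int_0^{1/K}V(d+tb)\,dt.$$
The total variation distance between the laws of $d+tb$ and $d$ is at most $2t\|b\|/(5\sigma)$. Thus $\mathbb EV(d+tb)-\mathbb EV(d)\le2Rt\|b\|/(5\sigma)$. Integrating over $t$ gives the result. ⊗

## IV. Consequences for the Algorithm

When both players have the same constraints, as in the experiments of [1], the coupling constraints are redundant and Theorem 7 applies. The situation for E1 is different. The following statements hold w.h.p. under A2 and A3.

First, if $K=(m/M)^c$ for a constant $c\ge0$, then (11) gives
$$P(K)-F^*=\frac1{1+c}+o(1).$$
Without any penalty the error is $1+o(1)$. When $m$ is polynomial in $M$, every polynomial penalty thus leaves a constant fraction of the original error.

Second, a small duality gap does not make it safe to stop. An optimal solution of P2 has $\pi\le[P(0)-F^*]/K=(1+o(1))/K$, which is the bound of [1]. Yet its leader's value is at least $P(K)$. A gap of order $(M/m)^c$ is therefore compatible with a value that exceeds the true optimum by $1/(1+c)-o(1)$.

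Third, a method that solves P2 globally, as proposed in [17], finds a positive gap for every $K\le\Lambda/M$. With constant increments $\lambda$ from $K=0$, it needs more than $\Lambda/(M\lambda)$ increments.

The same count holds for the alternating algorithm of [1] from a suitable $w^0$, if it returns to $w^0$ after each increment, as its Step 3 prescribes. Take $w^0$ from an optimal solution of P2 at $K=\Lambda/M$. For every $K\le\Lambda/M$, the first linear program already gives a penalized value of at least $P(\Lambda/M)>F^*$. Later steps at that $K$ do not decrease this value, whereas a point with zero gap has value at most $F^*$. The stopping test therefore fails.

We make no claim about typical starting points. Our lower bounds also use $2M$ coupling constraints and $m/M^2\to\infty$; the sharp rate and threshold with fewer constraints are not determined here.
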